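# Short Proofs of Decomposition Theorems for Convex Hulls

Claude

*Autonomous unpublished manuscript*

**Abstract** Tawarmalani and Richard [7] showed that, over a convex set, the convex hull of the zeros of a continuous function $f$ is the intersection of the convex hulls of $\{f\ge0\}$ and $\{f\le0\}$. We prove this theorem in full by rescaling one convex combination, with no separation and no induction. We also give short, independent proofs of their decompositions of perspective sets and of homogeneous inequalities with a non-negative right-hand side. Each of these two statements needs a small correction. We close with a corrected form of their hull formula for a monomial inequality, with left-hand side of degree one and non-negative coefficients.

**Theorem 1** ([7, Theorem 1]) *Let $X\subseteq\mathbb R^n$ be convex and let $f:\mathbb R^n\to\mathbb R$ be continuous. Write $T$, $T^{\ge}$ and $T^{\le}$ for the subsets of $X$ on which $f=0$, $f\ge0$ and $f\le0$, respectively. Then*
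$$\operatorname{conv}(T)=\operatorname{conv}(T^{\ge})\cap\operatorname{conv}(T^{\le}).$$

*Proof* The inclusion $\subseteq$ holds because $T=T^\ge\cap T^\le$. Conversely, take a point of the right-hand side. It lies in $X$, and after a translation it is the origin. If $f(0)=0$, we are done. Otherwise, replacing $f$ by $-f$ if necessary, assume $f(0)>0$.

Write $0=\sum_{i=1}^k\lambda_ix^i$ as a convex combination with $\lambda_i>0$ and $x^i\in T^\le$. The segment $[0,x^i]$ lies in $X$ and $f(0)>0\ge f(x^i)$. By the intermediate value theorem, $t_ix^i\in T$ for some $t_i\in(0,1]$. Now
$$\sum_{i=1}^k\frac{\lambda_i}{t_i}\,(t_ix^i)=0,$$
and division by $\sum_i\lambda_i/t_i>0$ shows that $0\in\operatorname{conv}(T)$. □

## 1 Convex Hull of an Equality: Discussion

The only earlier proof of Theorem 1 that we know is the one in [7]. It argues by contradiction and separates a point from $\operatorname{conv}(T)$. Since this set need not be closed, the point may lie on the separating hyperplane. That case is handled by commuting three convex hulls with the hyperplane section and inducting on $\dim X$. The intermediate value theorem settles the remaining case. Of these ingredients, the proof above keeps only the intermediate value theorem.

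The shorter proof also gives more. It applies unchanged in any real vector space, provided that $f$ is continuous on each segment of $X$. It is constructive as well. If $f(x)>0$, then $k$ univariate root computations turn a representation of $x$ by $k$ points of $T^\le$ into a representation by $k$ points of $T$.

Intersecting segments with the surface $f=0$ is an old device, familiar from reverse convex programming [1]. Here the segments all start at the point to be represented, so shortening them changes only the weights. For applications of Theorem 1, see [3] on bivariate monomial equations and [5] on quadratic equations over polytopes.

The other decomposition theorems of [7] do not depend on Theorem 1. The rest of this note shortens their proofs, keeping the theorem numbers of [7].

## 2 Perspective Sets and Homogeneous Inequalities

We use one standard fact: the closed convex hull of a subset of $\mathbb R^n$ is the intersection of the closed half-spaces containing it [4, Corollary 11.5.1]. Hence a closed convex set $C\supseteq S$ equals $\operatorname{cl}\operatorname{conv}(S)$ as soon as every affine inequality valid for $S$ is valid for $C$. We write $0^+$ for the recession cone.

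**Theorem 2** *Let $A\subseteq\mathbb R^n$ be nonempty and let $T\subseteq0^+\operatorname{cl}\operatorname{conv}(A)$. Let $R\subseteq\mathbb R_+\times\mathbb R^{m-1}$ contain a point $(z,r)$ with $z>0$. Put $A'(z)=z\operatorname{cl}\operatorname{conv}(A)$ for $z>0$ and $A'(0)=0^+\operatorname{cl}\operatorname{conv}(A)$, and let*
$$\begin{aligned}
S&=\{(x,z,r)\mid (z,r)\in R;\ x\in zA\text{ if }z>0;\ x\in T\text{ if }z=0\},\\
C&=\{(x,z,r)\mid (z,r)\in\operatorname{cl}\operatorname{conv}(R),\ x\in A'(z)\}.
\end{aligned}$$
*Then $C=\operatorname{cl}\operatorname{conv}(S)$ if and only if*
$$(0,0,r)\in\operatorname{cl}\operatorname{conv}(S)\quad\text{whenever }(0,r)\in R.\tag{1}$$
*In particular, equality holds if $0\in T$, or if $z>0$ throughout $R$.*

*Proof* Let $\sigma(a)=\sup_{y\in A}a^Ty$. The nonempty set $\operatorname{cl}\operatorname{conv}(A)$ is defined by the inequalities $a^Ty\le\sigma(a)$ with $\sigma(a)<\infty$. Setting their right-hand sides to zero gives its recession cone. Hence
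$$C=\{(x,z,r)\mid(z,r)\in\operatorname{cl}\operatorname{conv}(R),\ a^Tx\le z\sigma(a)\text{ whenever }\sigma(a)<\infty\}.\tag{2}$$
So $C$ is closed and convex. It contains $S$ and the points listed in (1), which shows that (1) is necessary.

Now assume (1), and let $a^Tx+\ell(z,r)\le0$ be valid for $S$, with $\ell$ affine. Taking the supremum over $x\in zA$ gives
$$z\sigma(a)+\ell(z,r)\le0\tag{3}$$
at each point of $R$ with $z>0$. In particular, $\sigma(a)<\infty$. By (1), inequality (3) also holds at the points of $R$ with $z=0$. Being affine, it holds on $\operatorname{cl}\operatorname{conv}(R)$. Together, (2) and (3) give $a^Tx+\ell(z,r)\le0$ on $C$. □

As in [7], one may take $T$ to be the horizon cone of $A$, with the origin included. Indeed, suppose that $y^\nu\in A$, $\|y^\nu\|\to\infty$ and $y^\nu/\|y^\nu\|\to d$. Then $a^Td\le\lim\sigma(a)/\|y^\nu\|=0$ whenever $\sigma(a)<\infty$, so $d\in A'(0)$.

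Condition (1) is absent from [7, Theorem 2], whose proof tacitly uses $0\in T$. Since (1) is necessary, Theorem 2 covers every instance in which the conclusion stated there is true. The condition can fail.

*Example 1* Take $A=[0,\infty)$, $T=\{1\}$ and $R=\{0,1\}$, with no variable $r$. The inequality $x+z\ge1$ is valid for $S$, but it cuts off $(0,0)\in C$. □

Formula (2) rests on the classical dual description of the closed cone over a convex set; see [4, Sections 8 and 13]. Optimizing a valid inequality over $x$ first is also a known technique. It is used for a monomial in [7, Proposition 1] and for indicator variables in [8]. A constructive treatment of binary scaling variables appears in [6]. Applied to the general statement, the technique replaces the separate arguments for inclusion, convexity and closedness in [7].

The same technique handles homogeneous inequalities directly. For $g:Y\to[0,\infty)$, let $\operatorname{cl}\operatorname{conv}_Yg$ be the function on $\operatorname{cl}\operatorname{conv}(Y)$ whose epigraph is the closed convex hull of the epigraph of $g$. For $f:D\to[0,\infty)$, define $\operatorname{cl}\operatorname{conc}_Df$ on $\operatorname{cl}\operatorname{conv}(D)$ in the same way, using hypographs. Both envelopes take values in $[0,\infty]$.

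**Theorem 3** *Let $f$ be a continuous, positively homogeneous function on a closed cone in $\mathbb R^n$, and assume that $f$ is positive somewhere. Let $Y\subseteq\mathbb R^m$, $g:Y\to[0,\infty)$ and $S=\{(x,y)\mid y\in Y,\ f(x)\ge g(y)\}$. Put $D=\{f\ge0\}$ if $g$ has a zero, and $D=\operatorname{cl}\{f>0\}$ otherwise. With $F=\operatorname{cl}\operatorname{conc}_Df$ and $G=\operatorname{cl}\operatorname{conv}_Yg$,*
$$\operatorname{cl}\operatorname{conv}(S)=\{(x,y)\in\operatorname{cl}\operatorname{conv}(D)\times\operatorname{cl}\operatorname{conv}(Y)\mid F(x)\ge G(y)\}.$$

*Proof* We may assume $Y\ne\emptyset$. The set $C$ on the right contains $S$. It is closed and convex, because $F$ is upper semicontinuous and concave while $G$ is lower semicontinuous and convex. Let $a^Tx\ge\ell(y)$ be valid for $S$, with $\ell$ affine, and put
$$\mu=\inf\{a^Tx\mid f(x)=1\}<\infty.$$
If $f(x)=1$, $y\in Y$ and $t>g(y)$, then $(tx,y)\in S$. Hence $t\mu\ge\ell(y)$ for all $t>g(y)$. Letting $t\to\infty$ and $t\downarrow g(y)$ gives
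$$\mu\ge0,\qquad \mu g(y)\ge\ell(y)\quad(y\in Y).\tag{4}$$
We also have
$$a^Tx\ge\mu f(x)\quad(x\in D).\tag{5}$$
Indeed, (5) holds on $\{f>0\}$ by homogeneity, and on its closure by continuity. If $g(y^0)=0$ and $f(x)=0$, then $(tx,y^0)\in S$ for all $t>0$, which forces $a^Tx\ge0$.

Let $(x,y)\in C$. If $\mu>0$, then (4) and (5) pass to the envelopes, so $a^Tx\ge\mu F(x)\ge\mu G(y)\ge\ell(y)$. If $\mu=0$, they pass to the closed convex hulls of $Y$ and $D$, so $a^Tx\ge0\ge\ell(y)$. □

For closed convex $Y$, this is [7, Theorem 3] with its three cases merged. For general $Y$, the constraint $y\in Y$ in the hull formula of [7] must be relaxed as above, since for $Y=\{0,1\}$ that formula defines a nonconvex set. The derivation in [7] passes through the perspective theorem, a corollary of it, and two lemmas on level sets. None of these is needed here.

## 3 Application to Monomials

We first record a two-variable envelope. Its main case and the computation follow [7, Proposition 5]; see also [2].

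**Lemma 1** *Let $\beta>1$, $c\ge0$ and $0\le L\le U$. The closed convex envelope $\tau(\xi,z)$ of $z\xi^\beta$ over $[c,\infty)\times[L,U]$ is continuous. It equals $U\xi^\beta$ if $L=U$, and $zc^\beta$ if $L=0$. If $0<L<U$, put $r=\frac{U-z}{U-L}$ and $q=\frac1{\beta-1}$. Then $\tau=U\xi^\beta$ for $r=0$, while for $r>0$*
$$\tau=rL\xi_1^\beta+(1-r)U\xi_2^\beta,\qquad
\xi_2=\max\Big\{c,\frac{L^q\xi}{rU^q+(1-r)L^q}\Big\},\qquad
\xi_1=\frac{\xi-(1-r)\xi_2}{r}.$$

*Proof* If $L=U$, the function is already convex. If $L=0$, an affine minorant is non-positive on the ray $z=0$ and therefore non-increasing in $\xi$. It is thus at most $zc^\beta$, which is itself an affine minorant.

Let $0<L<U$. Since $z\xi^\beta$ is affine in $z$, the convex hull of its epigraph is generated by the two convex slices $z=L$ and $z=U$. This gives the stated values for $r\in\{0,1\}$. For $0<r<1$, the convex envelope is the minimum of $rL\xi_1^\beta+(1-r)U\xi_2^\beta$ subject to $r\xi_1+(1-r)\xi_2=\xi$ and $\xi_1,\xi_2\ge c$. This is a convex problem in one variable. Solving the stationarity condition $L\xi_1^{\beta-1}=U\xi_2^{\beta-1}$ and imposing $\xi_2\ge c$ gives the stated point. The other bound holds because $\xi_2\le\xi\le\xi_1$.

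The resulting function is continuous for $r>0$. As $(\xi,r)\to(\xi^0,0)$, we have $\xi_2\to\xi^0$, and the function lies between $(1-r)U\xi_2^\beta$ and $U\xi^\beta$. So it is continuous everywhere, and hence closed. □

Fix $\beta>1$, exponents $0\le\gamma_j<1$, bounds $0\le L\le U$, and non-negative vectors $\bar u,\bar v,\bar w$. With the convention $0^0=1$, let
$$M=z\prod_ju_j^\beta\prod_jv_j^{\gamma_j}\prod_jw_j\quad\text{on}\quad H=\{(u,v,w,z)\mid u\ge\bar u,\ v\ge\bar v,\ w\ge\bar w,\ L\le z\le U\}.$$
Put $c=\prod_j\bar u_j$, $c_j=\prod_{i\ne j}\bar u_i$, $e=\prod_j\bar w_j$, $e_j=\prod_{i\ne j}\bar w_i$ and $\kappa=\prod_j\bar v_j^{\gamma_j}$. The linearizations of $\prod_j u_j$ and $\prod_j w_j$ at the lower bounds are
$$\chi(u)=c+\sum_jc_j(u_j-\bar u_j),\qquad\psi(w)=e+\sum_je_j(w_j-\bar w_j).$$
With $\tau$ as in Lemma 1, define
$$h=\kappa e\,\tau(\chi(u),z)+\kappa Lc^\beta(\psi(w)-e).$$

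**Theorem 4** *Let $\alpha\in\mathbb R^n_+$ with $\sum_i\alpha_i=1$, and let $a,\lambda\ge0$. Within $\mathbb R^n_+\times H$,*
$$\operatorname{cl}\operatorname{conv}\Big\{\prod_iy_i^{\alpha_i}\ge aM+\lambda\Big\}=\Big\{\prod_iy_i^{\alpha_i}\ge ah+\lambda\Big\}.$$

*Proof* The weighted geometric mean is continuous, concave and positively homogeneous on $\mathbb R^n_+$. Theorem 3 therefore applies with $D=\mathbb R^n_+$, and it suffices to show that $h=\operatorname{cl}\operatorname{conv}_HM$.

The function $h$ is continuous and convex. Expanding the products about the lower bounds gives $\prod_ju_j\ge\chi(u)\ge c$ and $\prod_jw_j\ge\psi(w)\ge e$. Thus $M\ge\kappa z\chi^\beta\psi\ge h$. A closed proper convex function is the supremum of its affine minorants [4, Theorem 12.1], so it remains to show that every affine $\ell\le M$ satisfies $\ell\le h$. Write
$$\ell=\ell_0(z)+\pi^T(u-\bar u)+\rho^T(v-\bar v)+\theta^T(w-\bar w).$$
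Sending one coordinate at a time to infinity from $(\bar u,\bar v,\bar w,L)$ gives
$$\rho_j\le0,\qquad\theta_j\le\kappa Lc^\beta e_j,\qquad\pi_j\le0\ \text{ if }c_j=0.\tag{6}$$
Hence there is a least $\mu\ge0$ such that $\pi_j\le\mu c_j$ for all $j$. We claim that
$$\ell_0(z)+\mu(\xi-c)\le\kappa e\,z\xi^\beta\qquad(\xi\ge c,\ L\le z\le U).\tag{7}$$
If $\mu=0$, this follows from $\ell\le M$ at $(\bar u,\bar v,\bar w,z)$. Otherwise $\pi_j=\mu c_j$ for some $j$ with $c_j>0$, and (7) is $\ell\le M$ at the same point with $u_j$ raised to $\xi/c_j$.

The left-hand side of (7) is affine, so it is at most $\kappa e\,\tau(\xi,z)$. Taking $\xi=\chi(u)$ and using (6), we obtain
$$\ell\le\ell_0(z)+\mu(\chi(u)-c)+\kappa Lc^\beta(\psi(w)-e)\le h.\qquad\square$$

The idea that coordinate rays determine this envelope comes from [7, Proposition 3 and Lemma 3]. Testing affine minorants on those rays avoids the biconjugate calculation and the composition rule used there.

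The formula in [7, Theorem 4] is stated for a left-hand side of arbitrary degree $B$, and is derived by taking $B$-th roots while keeping $a$ and $\lambda$. This step fails in general: with $a=0$, it turns $y^2\ge4$ into $y\ge4$. For $a,\lambda\ge0$ it is valid when $B=1$, and also when $\lambda=0$ if $a$ is replaced by $a^{1/B}$. Theorem 4 covers both cases, and it corrects the sign of the constant and the exponent in the expression for $\chi$ in [7]. We make no claim for negative $a$ or $\lambda$, or for $B\ne1$ with $\lambda\ne0$.
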